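\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\K}{\mathbf{K}\,}
\newcommand{\no}{\mathit{not}\;}
\newcommand{\ar}{\leftarrow}
\newcommand{\AS}{\mathit{AS}}
\newcommand{\Lit}{\mathit{Lit}}
\newcommand{\kn}{\mathrm{kn}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\All}{\mathrm{all}}
\newcommand{\Min}{\mathrm{min}}
\newcommand{\Max}{\mathrm{max}}
\newcommand{\Sub}{\mathrm{Sub}}
\newcommand{\probe}{\mathit{probe}}
\newcommand{\err}{\mathit{err}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{property}{Property}[section]

\title{Epistemic Logic Programs:\\ which answer sets can a top select?}
\author{Claude}
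\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the semantics G11, K15 and S16 of Epistemic Logic Programs (ELPs), the top part of a split program can discard answer sets of the bottom part. Costantini and Formisano propose to use this for programming, by joining one fixed top with varying bottoms. We ask which selections of answer sets a fixed top can make. For finite ground programs, with auxiliary atoms allowed, we show the following. (i)~Over objective bottoms, the definable selections have an exact characterization, for each of the three semantics and each height of epistemic stratification. (ii)~Selection makes epistemic recursion redundant: every top can be replaced, for all bottoms, by a stratified top of linear size, of height one under G11 and of height two under K15 and S16. These heights are optimal. (iii)~World view existence is therefore $\Sigma^p_3$-complete already for stratified programs of these heights, while at height one it is $\Sigma^p_2$-complete under K15 and S16. (iv)~There is a selection, defined under S16 by $n+2$ subjective constraints, that is definable under G11 and K15 but only by tops with at least $2^n$ subjective literals.
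\end{abstract}

\section{Introduction}

Epistemic Logic Programs (ELPs) add to Answer Set Programming (ASP) an operator $\mathbf K$, by which a rule can ask whether a literal holds in all answer sets \citep{G91}. Their models, called \emph{world views}, are collections of answer sets. Several semantics are in use; see \citet{FFG22} for a survey. We deal with those of \citet{G11}, \citet{K15} and \citet{S16}, known as G11, K15 and S16.

\citet{CFF21} divide a program into a \emph{bottom} and a \emph{top} that refers to the bottom only through $\mathbf K$. Their Epistemic Splitting Property says that world views can be computed bottom-up. Under a semantics with this property, a top can only accept or reject a world view of the bottom as a whole. Moreover, an \emph{epistemically stratified} program, i.e., one without recursion through $\mathbf K$, has at most one world view \citep[Th.~2]{CFF21}, and all such semantics agree on it \citep[Th.~7]{F19}. G11, K15 and S16 lack the property, because a top can remove some answer sets of the bottom and keep others \citep{KL18,CFF21}.

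\citet{SE20} argue that this behavior can be desirable. \citet{CF24} make it the basis of a top-down approach to splitting. For them the top is a problem specification, written before the instance is known, and it may cut a suitable subset out of the world view of whichever bottom is supplied. A top thus denotes a function, which maps the answer sets of a bottom to the subsets that survive. We call this function a \emph{selection}, and we ask: \emph{which selections can be programmed, and how many layers does it take?}

To our knowledge, the question has not been considered. The works just cited exhibit particular tops that select. \citet{FMW19} characterize when two ELPs are interchangeable in every context, which does not tell which selections exist. World view existence is known to be $\Sigma^p_3$-complete for unrestricted ground programs, by a reduction that uses cycles through epistemic negation \citep{S16,EFHW24}.

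We answer the question for finite ground programs, allowing tops to have auxiliary atoms. Below, a stratified program has \emph{height} at most $h$ if its rules fit in layers $0,\dots,h$.
\begin{itemize}
\item[(i)] Over objective bottoms, G11 and K15 define exactly the selections that satisfy two conditions, \emph{locality} and \emph{contraction}. S16 defines exactly those that satisfy locality and \emph{weak contraction}, a strictly larger class. We also determine the definable selections at every height.
\item[(ii)] Every top can be translated in linear time into a stratified top that has the same world views, up to auxiliary atoms, with every bottom, objective or not. The height is one for G11 and two for K15 and S16, and cannot be lowered. In particular, under these semantics \emph{every ELP is equivalent, up to auxiliary atoms, to a stratified one of linear size}.
\item[(iii)] World view existence is $\Sigma^p_3$-complete at these heights. Under K15 and S16 it is $\Sigma^p_2$-complete at height one.
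\item[(iv)] As a language for selections, S16 is exponentially more succinct than G11 and K15 on an explicit family. No complexity-theoretic assumption is needed.
\end{itemize}

Sections~\ref{asp} and~\ref{elp} fix the notation for ASP and ELPs, and Section~\ref{split} that for splitting and stratification. Section~\ref{obs} discusses three motivating examples. Section~\ref{approach} contains the constructions, from which the main theorem and its consequences are derived in Section~\ref{main}. Section~\ref{concl} concludes.

\section{Answer Set Programming}\label{asp}

All programs are finite and ground. A \emph{literal} is an atom $a$ or its negation $\no a$. An \emph{objective program} is a set of rules $a_1|\dots|a_k\ar l_1,\dots,l_n$, where the $a_i$ are atoms and the $l_i$ are literals. A rule with $k=0$ is a \emph{constraint}, and its head is written $\bot$. A set of atoms $X$ is an \emph{answer set} of $P$ if it is a minimal model of the program obtained by replacing every negated body element by its truth value in $X$ \citep{GL91}. The reducts defined in Section~\ref{elp} may also contain $\top$, $\bot$ and $\no\no a$ in bodies, and the same definition applies to them \citep{LTT99}. We write $\AS(P)$ for the set of answer sets of $P$, and $W|_U=\{X\cap U: X\in W\}$.

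We use two standard facts \citep{LT94,EL04,Fer05}.

\emph{Splitting.} If no head atom of $Q$ occurs in $P$, the answer sets of $P\cup Q$ are the sets $X\cup Y$, where $X\in\AS(P)$ and $Y$ is an answer set of $Q$ with the atoms of $P$ replaced by their truth values in $X$.

\emph{Definitions.} Let $l$ be a literal and $e$ a fresh atom. Add $e\ar l$ to $P$, and replace any number of body elements $l$ by $e$ and $\no l$ by $\no e$. The answer sets of the result are those of $P$, each extended by $e$ exactly when it satisfies $l$.

\section{Epistemic Logic Programs}\label{elp}

In an ELP, bodies may also contain \emph{subjective literals} $\K l$ and $\no\K l$, where $l$ is a literal. A \emph{subjective constraint} is, in this paper, a constraint whose body consists of subjective literals only. Let $\mathcal K(\Pi)$ be the set of literals that occur under $\mathbf K$ in $\Pi$. A literal is \emph{known} in a nonempty set $W$ of interpretations if it holds in every member of $W$. The \emph{guess} of $W$ is the set of literals of $\mathcal K(\Pi)$ known in $W$.

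For a set $\Gamma$ of literals, the \emph{reduct} $\Pi^\Gamma$ is obtained by the following replacements.
\[
\begin{array}{l|cc}
 & \K l & \no\K l\\\hline
l\notin\Gamma,\text{ both G11 and K15} & \bot & \top\\
l\in\Gamma,\text{ G11} & l & \bot\\
l\in\Gamma,\text{ K15} & l & \no l
\end{array}
\]

\begin{definition}[World views]
A nonempty set $W$ with guess $\Gamma$ is a \emph{G11} (resp.\ \emph{K15}) \emph{world view} of $\Pi$ if $W=\AS(\Pi^\Gamma)$ for the corresponding reduct. An \emph{S16 world view} is a K15 world view whose guess is $\subseteq$-minimal among the guesses of K15 world views.
\end{definition}

This is the formulation of S16 used by \citet{CFF21} and \citet{FMW19}. Notice that a world view is determined by its guess. Also, the body of a subjective constraint of $\Pi$ is never true in a world view of $\Pi$, since otherwise every member would violate the reduct of that constraint.

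\section{Epistemic Logic Programs: Splitting and Stratification}\label{split}

\begin{definition}[Top and bottom]
Let $U$ be a finite set of atoms, the \emph{interface}. A \emph{top over $U$} is an ELP $T$ in which atoms of $U$ occur only inside subjective literals. The other atoms of $T$, and the literals over them, are \emph{local}. A \emph{bottom for $T$} is an ELP containing no local atom of $T$.
\end{definition}

Then $\langle B,T\rangle$ is an epistemic splitting of $B\cup T$ in the sense of \citet[Def.~4]{CFF21}. Every ELP is a top over $\emptyset$. We write $\Lit(U)$ for the set of literals over $U$, and we divide $\mathcal K(T)$ into
\[
E=\mathcal K(T)\cap\Lit(U),\qquad L=\mathcal K(T)\setminus\Lit(U).
\]

\begin{definition}[Height]
An ELP has \emph{height at most $h$} if its atoms and rules can be given levels in $\{0,\dots,h\}$ so that, in every rule $r$, atoms occurring outside subjective literals have the level of $r$, and atoms occurring inside subjective literals have a smaller level.
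\end{definition}

The programs of finite height are the epistemically stratified programs of \citet[Def.~6]{CFF21}. We give levels also to rules, so that a layer made of subjective constraints is counted. Height zero means objective.

\section{Observations}\label{obs}

Consider the bottom $\{p\,|\,q\}$ with each of the following tops:
\[
T_1=\{\bot\ar\no\K p\},\quad
T_2=\{\bot\ar\no\K p,\ \no\K q\},\quad
T_3=\{m\ar\no\K p.\ \ \bot\ar\K m\}.
\]
Under K15 and S16, the top $T_1$ yields the world view $\{\{p\}\}$. This is the example discussed by \citet{SE20} and \citet{CF24}. Once $p$ is guessed, the constraint becomes $\bot\ar\no p$ and removes the answer set that would refute the guess.

The top $T_2$ yields two world views, $\{\{p\}\}$ and $\{\{q\}\}$, although the program is stratified. Hence the statement in \citet[Sect.~7]{CF24}, that stratified programs have one and the same world view under all existing semantics, does not hold for K15 and S16. We take the point of view of that paper, but use none of its theorems.

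The top $T_3$ yields no world view. The atom $m$ cannot be known, so $p$ must be guessed. But then $\{q,m\}$ survives and refutes the guess. Thus $T_3$ tests whether $p$ is known without making it so.

A stratified top can therefore \emph{choose} what is known, as $T_2$ does, and \emph{check} what is known, as $T_3$ does. We shall see that these two abilities suffice to replace epistemic recursion. The examples also show how a guess is refuted: by an answer set that disagrees with it and that the top does \emph{not} remove.

\section{Our Approach}\label{approach}

We first define selections and their properties. We then describe the selections of arbitrary tops, remove recursion from tops, and finally examine height one.

\subsection{Preliminaries and Key Definitions}

\begin{definition}[Selection]
A \emph{selection over $U$} is a function $\sigma$ that maps each nonempty $V\subseteq 2^U$ to a set $\sigma(V)$ of nonempty subsets of $V$. A top $T$ over $U$ \emph{defines} $\sigma$ under a semantics $\mathcal S$ if, for every objective bottom $B$ for $T$ with $\AS(B)\neq\emptyset$,
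\[
\sigma(\AS(B)|_U)=\{W|_U : W\text{ is an $\mathcal S$ world view of }B\cup T\}.
\]
\end{definition}

Every $V=\{I_1,\dots,I_k\}$ has the form $\AS(B)|_U$: take the fact $c_1|\dots|c_k$ over fresh atoms, and the rules $a\ar c_i$ for $a\in I_i$. Lemma~\ref{tostates} will show that every top defines a selection.

For $I\subseteq U$, let $\hat I$ be the set of literals of $\Lit(U)$ true in $I$. For $V,W\subseteq 2^U$ with $W\ne\emptyset$, and $\Phi\subseteq\Lit(U)$, put
\[
\kn(W)=\bigcap_{I\in W}\hat I,\qquad
V[\Phi]=\{I\in V:\Phi\subseteq\hat I\},\qquad
\tr(\Phi,V)=\{\Phi\cap\hat I: I\in V\}.
\]
We call $\Phi\cap\hat I$ the \emph{trace} of $I$ on $\Phi$.

\begin{definition}[Face and profile]
A set $\Phi$ is \emph{closed in $V$} if $V[\Phi]\neq\emptyset$ and $\kn(V[\Phi])=\Phi$. In that case $V[\Phi]$ is a \emph{face} of $V$, and its \emph{profile} is the pair $(\Phi,\tr(\Phi,V))$.
\end{definition}

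Faces and closed sets correspond bijectively, with inclusion reversed. For nonempty $W\subseteq V$ we have $W\subseteq V[\kn(W)]$, so $\kn(W)$ is closed in $V$. Two consequences will be used often. First, a closed set stays closed when $V$ grows. Second, if $\Phi$ is closed in $V$ and $I\in V$, then the trace $\Phi\cap\hat I=\kn(V[\Phi]\cup\{I\})$ is closed in $V$.

A selection $\sigma$ may have the following properties.

\begin{property}[Locality]
Every member of $\sigma(V)$ is a face of $V$. If a face $W$ of $V$ and a face $W'$ of $V'$ have the same profile, then $W\in\sigma(V)$ iff $W'\in\sigma(V')$.
\end{property}

\begin{property}[Contraction]
If $W\in\sigma(V)$ and $W\subseteq V'\subseteq V$, then $W\in\sigma(V')$.
\end{property}

\begin{property}[Weak contraction]
If $W\in\sigma(V)$, $W\subseteq V'\subseteq V$ and $W\notin\sigma(V')$, then some $W'\in\sigma(V')$ satisfies $W\subsetneq W'$ and $\tr(\kn(W'),V')\neq\tr(\kn(W'),V)$.
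\end{property}

\begin{property}[Inertia]
If $W\in\sigma(V)$, $I\subseteq U$ and $W\notin\sigma(V\cup\{I\})$, then $W\cup\{I\}\in\sigma(W\cup\{I\})$.
\end{property}

Locality says that, in deciding on $W$, the top sees the bottom only through the atoms whose value is constant in $W$. Contraction is the analogue for subsets of the condition of \citet{Ch54} in choice theory: deleting discarded answer sets does not undo a choice. Weak contraction lets the choice be undone, but only in favor of a larger face whose traces are affected by the deletion. Inertia says that a new answer set can undo the choice of $W$ only if it forms, together with $W$, a set that the top would keep whole.

\begin{definition}[Maximal-subset selection]
Let $\mathcal A$ be a family of subsets of $\Lit(U)$. Then $\Max_{\mathcal A}(V)$ consists of the $\subseteq$-maximal nonempty sets $W\subseteq V$ with $\kn(W)\in\mathcal A$. Equivalently, it consists of the faces $V[\Phi]$ with $\Phi$ minimal among the members of $\mathcal A$ closed in $V$.
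\end{definition}

Unions of selections are taken pointwise. Unions of maximal-subset selections clearly satisfy contraction. They resemble the unions of maximizers studied by \citet{AM81}.

\subsection{Tops and State Systems}

Our intermediate objects are ordered sets of labeled states, in the style of the preferential models of \citet{KLM90}.

\begin{definition}[State system]
A \emph{state system} over $U$ is a finite partial order $(J,\preceq)$ in which each $j$ carries a set $\Phi_j\subseteq\Lit(U)$ and a family $F_j$, such that $\Phi_j\in F_j\subseteq 2^{\Phi_j}$, and $i\preceq j$ implies $\Phi_i\subseteq\Phi_j$. A state $j$ is \emph{valid in $V$} if $\Phi_j$ is closed in $V$ and $\tr(\Phi_j,V)\subseteq F_j$. We put
\begin{align*}
\All_J(V)&=\{V[\Phi_j]: j\text{ is valid in }V\},\\
\Min_J(V)&=\{V[\Phi_j]: j\text{ is minimal among the states valid in }V\}.
\end{align*}
\end{definition}

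\begin{lemma}\label{tostates}
Let $T$ be a top over $U$, and fix G11 or K15. There is a state system $J\subseteq 2^{\Lit(U)}\times 2^L$, with $\Phi_{(\Phi,\Psi)}=\Phi$, such that $T$ defines $\All_J$. If $J$ is the system for K15, then $T$ defines $\Min_J$ under S16.
\end{lemma}

\begin{proof}
Let $\Theta\subseteq\Phi\subseteq\Lit(U)$ and $\Psi\subseteq L$. In $T^{\Phi\cup\Psi}$, interface atoms occur only in the literals $l\in\Phi\cap E$ that were substituted for $\K l$. Replace each such $l$ by $\top$ if $l\in\Theta$ and by $\bot$ otherwise, and let $A(\Phi,\Theta,\Psi)$ be the set of answer sets of the result. It depends on $\Theta$ only through $\Theta\cap E$.

Let $B$ be an objective bottom, $V=\AS(B)|_U$, and $Z=\AS(B\cup T^{\Phi\cup\Psi})$. By splitting,
\[
Z=\{X\cup Y: X\in\AS(B),\ Y\in A(\Phi,\Phi\cap\hat I,\Psi)\text{ where }I=X\cap U\}.
\]
Literals of $\Phi\setminus E$ do not affect the reduct. So the world views of $B\cup T$ correspond bijectively to the pairs $(\Phi,\Psi)$ for which $Z$ is nonempty, $\kn(Z|_U)=\Phi$, and $\Psi$ is the set of literals of $L$ known in $Z$. By the displayed formula, this happens exactly when
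\begin{itemize}
\item[(a)] $\Phi$ is closed in $V$;
\item[(b)] $A(\Phi,\Theta,\Psi)=\emptyset$ for all $\Theta\in\tr(\Phi,V)\setminus\{\Phi\}$;
\item[(c)] $A(\Phi,\Phi,\Psi)$ is nonempty, and $\Psi$ is the set of literals of $L$ known in it.
\end{itemize}
In that case $Z|_U=V[\Phi]$. Let $J$ consist of the pairs satisfying (c), ordered by componentwise inclusion, and put
\[
F_{(\Phi,\Psi)}=\{\Phi\}\cup\{\Theta\subsetneq\Phi: A(\Phi,\Theta,\Psi)=\emptyset\}.
\]
Conditions (a) and (b) express validity, so $T$ defines $\All_J$.

The world view of a valid state has guess $(\Phi\cap E)\cup\Psi$. For the claim on S16, it remains to show that $\Phi\cap E\subseteq\Phi'\cap E$ implies $\Phi\subseteq\Phi'$, for valid states $(\Phi,\Psi)$ and $(\Phi',\Psi')$. If $I\in V[\Phi\cap E]$, then $A(\Phi,\Phi\cap\hat I,\Psi)=A(\Phi,\Phi,\Psi)\neq\emptyset$, so $I\in V[\Phi]$ by (b). Hence $V[\Phi']\subseteq V[\Phi\cap E]=V[\Phi]$, and $\Phi\subseteq\Phi'$ by closedness.
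\end{proof}

\begin{lemma}\label{totops}
For every state system $J$ there is a top that defines $\All_J$ under G11 and K15, and $\Min_J$ under S16.
\end{lemma}

\begin{proof}
For $\Theta\subseteq\Lit(U)$, let $[\Theta]$ be the body made of $t_l$ for $l\in\Theta$ and $\no t_l$ for $l\in\Lit(U)\setminus\Theta$. The top has the following rules, for all $i,j\in J$ and $l\in\Lit(U)$:
\begin{gather}
x_i\,|\,x'_i.\qquad x_i\ar\K x'_i.\qquad x'_i\ar\K x_i.\qquad z_i\ar\K x_i.\label{r1}\\
s_j\ar\{z_i: i\preceq j\},\ \{\no z_i: i\not\preceq j\}.\qquad \bot\ar\{\no s_j: j\in J\}.\label{r2}\\
t_l\ar\K l.\qquad \bot\ar s_j,[\Theta].\quad(\Theta\in F_j\setminus\{\Phi_j\})\label{r3}\\
\mathit{ok}\ar s_j,[\Phi_j].\qquad m\ar\no\mathit{ok}.\qquad\bot\ar\K m.\label{r4}
\end{gather}
The first three rules come from an example discussed by \citet{SE20}. Since $\mathbf K$ is never negated, the G11 and K15 reducts coincide. Fix an objective bottom $B$ and let $V=\AS(B)|_U$.

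Consider a world view with guess $\Gamma$. If $\Gamma$ contained $x_i$ but not $x'_i$, the reduct of \eqref{r1} for this $i$ would have the single answer set $\{x'_i\}$, a contradiction. The symmetric case is excluded likewise. If $\Gamma$ contains both atoms, the only answer set is $\{x_i,x'_i,z_i\}$. If it contains neither, the answer sets are $\{x_i\}$ and $\{x'_i\}$. By \eqref{r2}, there is a unique $j$ such that $\Gamma$ contains $x_i,x'_i$ exactly for $i\preceq j$, and $s_j$ is the only $s$-atom derived.

By \eqref{r4}, $m\notin\Gamma$, so some member of the world view contains $\mathit{ok}$. In every member, $t_l$ holds iff $l\in\Gamma$. Thus $\Gamma\cap\Lit(U)=\Phi_j$, and $\Gamma$ equals
\[
\Gamma_j=\Phi_j\cup\{x_i,x'_i: i\preceq j\}.
\]

Now take any $j\in J$ and the reduct for $\Gamma_j$. An answer set of $B$ with projection $I$ extends to an answer set of this reduct iff $\Phi_j\cap\hat I\notin F_j\setminus\{\Phi_j\}$. So the reduct has answer sets, with exactly the interface literals $\Phi_j$ known, iff $j$ is valid in $V$. In that case $m$ is false in all of them, the guess is $\Gamma_j$, and the projection to $U$ is $V[\Phi_j]$. Finally, $\Gamma_i\subseteq\Gamma_j$ iff $i\preceq j$, which gives the claim on S16.
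\end{proof}

\begin{proposition}\label{axioms}
A selection has the form $\All_J$ iff it satisfies locality and contraction. It has the form $\Min_J$ iff it satisfies locality and weak contraction.
\end{proposition}

\begin{proof}
Let $\Phi$ be closed in $V$, let $F=\tr(\Phi,V)$, and let $\Phi'\subseteq\Phi$. Since $V[\Phi']\supseteq V[\Phi]\neq\emptyset$, we have $\kn(V[\Phi'])\subseteq\Phi$. Therefore
\begin{equation}\label{dep}
\tr(\Phi',V)=\{\Phi'\cap\Theta:\Theta\in F\},\qquad
\kn(V[\Phi'])=\bigcap\{\Theta\in F:\Phi'\subseteq\Theta\}.
\end{equation}
So the profile $(\Phi,F)$ determines the validity in $V$ of every state $i$ with $\Phi_i\subseteq\Phi$.

\emph{Only if part.} Locality of $\All_J$ and $\Min_J$ follows from \eqref{dep}. Let $j$ be valid in $V$, and let $W=V[\Phi_j]\subseteq V'\subseteq V$. Then $V'[\Phi_j]=W$ and $j$ is valid in $V'$, so $\All_J$ satisfies contraction.

Suppose in addition that $j$ is minimal among the states valid in $V$, and that $W\notin\Min_J(V')$. Choose $i\preceq j$ minimal among the states valid in $V'$, and put $W'=V'[\Phi_i]$. Then $W'\in\Min_J(V')$, so $W\subsetneq W'$ and $i\prec j$. Hence $i$ is not valid in $V$, although $\Phi_i$ is closed in $V$. It follows that $\tr(\Phi_i,V')\neq\tr(\Phi_i,V)$, as weak contraction requires.

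\emph{If part.} Let $\sigma$ satisfy locality. Let $J$ be the set of all profiles $j=(\Phi_j,F_j)$ of faces selected by $\sigma$, and define
\[
i\prec j\quad\text{iff}\quad\Phi_i\subsetneq\Phi_j\ \text{ and }\ F_i\subsetneq\{\Phi_i\cap\Theta:\Theta\in F_j\}.
\]
This relation is irreflexive and transitive. If $W\in\sigma(V)$, its profile $j$ is valid in $V$. No $i\prec j$ is valid in $V$, because $F_i\subsetneq\tr(\Phi_i,V)$ by \eqref{dep}. Hence $\sigma(V)\subseteq\Min_J(V)\subseteq\All_J(V)$.

Suppose now that $j$ is valid in $V$ and $V[\Phi_j]\notin\sigma(V)$. Let $j$ be the profile of $W_1\in\sigma(V_1)$, and put
\[
V_2=\{I\in V_1:\Phi_j\cap\hat I\in\tr(\Phi_j,V)\}.
\]
Since $\Phi_j\in\tr(\Phi_j,V)\subseteq\tr(\Phi_j,V_1)$, we have $W_1\subseteq V_2\subseteq V_1$, and $W_1$ has the same profile in $V_2$ as $V[\Phi_j]$ has in $V$. By locality, $W_1\notin\sigma(V_2)$. Under contraction this is impossible, so $\sigma=\All_J$.

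Under weak contraction, we obtain a face $W'\in\sigma(V_2)$ with $W_1\subsetneq W'$, whose profile $i$ satisfies $\Phi_i\subsetneq\Phi_j$ and $F_i\subsetneq\tr(\Phi_i,V_1)$. By \eqref{dep}, $i\prec j$. The state $i$ is valid in $V_2$ and hence, again by \eqref{dep}, in $V$. So $j$ is not minimal among the states valid in $V$, and $\sigma=\Min_J$.
\end{proof}

\subsection{Removing Epistemic Recursion}

In this subsection bottoms are arbitrary ELPs.

\begin{definition}[Simulation]
Let $T$ and $T^*$ be tops over $U$, where $T^*$ has the atoms of $T$ and some fresh local atoms. Then $T^*$ \emph{simulates} $T$ under $\mathcal S$ if, for every bottom $B$ for $T^*$, deleting the fresh atoms is a bijection from the $\mathcal S$ world views of $B\cup T^*$ to those of $B\cup T$.
\end{definition}

\begin{theorem}[Stratification]\label{strat}
From any top $T$ one can construct, in linear time and without adding disjunctive rules to a disjunction-free $T$:
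\begin{enumerate}
\item a top $T^*$ of height at most two that simulates $T$ under both K15 and S16;
\item a top $T^\dagger$ of height at most one that simulates $T$ under G11.
\end{enumerate}
\end{theorem}

Both translations represent a guess by fresh atoms, as do the detached tops of \citet{CF24} and solver encodings such as that of \citet{BMW18}. Two further problems must be solved for item~1. The guess must be checked without being enforced. We do this with special answer sets, the \emph{probes}, which survive exactly when the guess is wrong. Also, S16 compares guesses by inclusion, so the translation must preserve this order. For this reason we represent ``$l$ is guessed'' by two atoms $y_l,y'_l$ that are either both known or both unknown.

\begin{proof}
For a given bottom $B$, let $N=\mathcal K(B\cup T)\setminus L$. For $\Delta\subseteq N$ and $\Psi\subseteq L$, let $Z(\Delta,\Psi)=\AS((B\cup T)^{\Delta\cup\Psi})$, with the reduct of the semantics at hand.

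\emph{Item 1.} Below, $l$ ranges over $L$. Level~0 of $T^*$ has the rules $a\ar\no\bar a$ and $\bar a\ar\no a$ for each fresh atom $a$ among $g,y_l,y'_l$, and
\[
\bot\ar\no y_l,\no y'_l.\qquad\bot\ar\no g,\no y_l.\qquad\bot\ar\no g,\no y'_l.
\]
Level~1 has the rules
\begin{gather}
\probe\ar\no\K g.\qquad\bot\ar\K y_l,\no\K y'_l.\qquad\bot\ar\K y'_l,\no\K y_l.\label{s1}\\
e_l\ar\K y_l,\ l.\qquad d_l\ar l.\qquad d_l\ar\probe.\label{s2}
\end{gather}
It also has a copy $T^\circ$ of $T$, in which $\K l$ is replaced by $e_l$ (also under negation) for $l\in L$, and $\no\probe$ is added to every body. Level~2 has the rules
\begin{gather}
\err\ar\K y_l,\no\K d_l.\qquad\err\ar\K d_l,\no\K y_l.\label{s3}\\
\bot\ar\K\probe.\qquad\bot\ar\no\K g,\no\err.\label{s4}
\end{gather}
With $U$ at level~0, the height is at most two.

In a K15 world view of $B\cup T^*$, the atom $\probe$ is not known, by \eqref{s4}. Hence $g$ is known, since otherwise $\probe$ would be a fact of the reduct. By \eqref{s1}, $y_l$ is known iff $y'_l$ is. So the guess has the form
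\[
\Gamma(\Delta,\Psi,\Xi)=\Delta\cup\{g\}\cup\{y_l,y'_l: l\in\Psi\}\cup\{d_l: l\in\Xi\},
\]
with $\Delta\subseteq N$ and $\Psi,\Xi\subseteq L$. We compute, by splitting, the answer sets of the reduct for an arbitrary guess of this form.

\emph{Answer sets with $g$.} Here $\probe$ is false and \eqref{s4} removes nothing. For $l\in\Psi$, the constraints in \eqref{s1} and those of level~0 force both $y_l$ and $y'_l$, and the rule for $e_l$ becomes $e_l\ar l$. For $l\notin\Psi$, any nonempty subset of $\{y_l,y'_l\}$ may be chosen, and $e_l$ has no rule. By the fact on definitions, the reduct of $T^\circ$ then acts as $T^{\Delta\cup\Psi}$. So these answer sets arise by choosing independently a member of $Z(\Delta,\Psi)$ and, for each $l\notin\Psi$, a nonempty subset of $\{y_l,y'_l\}$. The other fresh atoms are determined, and $d_l$ holds iff $l$ does.

\emph{Answer sets without $g$.} Here $\probe$ and all $y_l,y'_l,d_l$ are true, and every rule of $T^\circ$ is blocked. A rule of \eqref{s3} fires for $l$ iff $l$ belongs to exactly one of $\Psi$ and $\Xi$. The last constraint requires $\err$. So such an answer set exists iff $B^\Delta$ has an answer set and $\Psi\neq\Xi$.

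In a world view, $B^\Delta$ has an answer set and $g$ is known, whence $\Psi=\Xi$. When $\Psi=\Xi$, only answer sets with $g$ exist. By their description, they form a nonempty set with guess $\Gamma(\Delta,\Psi,\Psi)$ iff $Z(\Delta,\Psi)$ is nonempty with guess $\Delta\cup\Psi$, and deleting the fresh atoms leaves $Z(\Delta,\Psi)$. This is the required bijection for K15. The map $\Delta\cup\Psi\mapsto\Gamma(\Delta,\Psi,\Psi)$ preserves and reflects inclusion, so the bijection restricts to the S16 world views.

\emph{Item 2.} Take a fresh copy $a'$ of each local atom $a$. Let $l'$ be the copy of $l$ for $l\in L$, and let $l'=l$ for $l\in E$. Below, $l$ ranges over $E\cup L$.

Level~0 of $T^\dagger$ has the rules $y_l\ar\no n_l$ and $n_l\ar\no y_l$, and a copy $T'$ of $T$ over the primed atoms. In this copy, $\no\K l$ is replaced by $n_l$. An unnegated $\K l$ is replaced by $y_l$ if $l\in E$, and by the two literals $y_l,l'$ if $l\in L$. Level~1 has the rules
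\begin{gather}
c_l\ar\K y_l.\qquad c_l\ar\K n_l.\qquad\bot\ar\no c_l.\label{g1}\\
\bot\ar\K y_l,\no\K l'.\qquad\bot\ar\K n_l,\K l'.\label{g2}
\end{gather}
It also has a copy $T''$ of $T$ over the original atoms. In this copy, for $l\in L$ only, $\no\K l$ is replaced by $\no\K y_l$, and an unnegated $\K l$ by the two literals $\K y_l,\,l$.

In a G11 world view of $B\cup T^\dagger$, exactly one of $y_l,n_l$ is known, by \eqref{g1}. By \eqref{g2}, it is $y_l$ iff $l'$ is known. So the guess has the form
\[
\Gamma(\Delta,\Psi)=\Delta\cup\{l': l\in\Psi\}\cup\{y_l: l\in\Delta\cup\Psi\}\cup\{n_l: l\notin\Delta\cup\Psi\}.
\]
For any guess of this form, the constraints \eqref{g2} disappear from the G11 reduct, and \eqref{g1} fixes all atoms $y_l,n_l,c_l$. Then $T''$ acts as $T^{\Delta\cup\Psi}$. Let $A$ be the set of answer sets of $T^{\Delta\cup\Psi}$ with its interface literals replaced by $\top$. The answer sets of the whole reduct are the unions of the fixed part, a member of $Z(\Delta,\Psi)$, and the primed copy of a member of $A$.

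If $Z(\Delta,\Psi)$ is nonempty and all of $\Delta$ is known in it, then by splitting its projection to the local atoms is exactly $A$. In that case $A\neq\emptyset$, and for $l\in L$ the literal $l'$ is known iff $l$ is known in $Z(\Delta,\Psi)$. Hence the answer sets of the reduct form a nonempty set with guess $\Gamma(\Delta,\Psi)$ iff $Z(\Delta,\Psi)$ is nonempty with guess $\Delta\cup\Psi$. Deleting the fresh atoms then leaves $Z(\Delta,\Psi)$.
\end{proof}

\subsection{Tops of Height One}

It remains to examine height one under K15 and S16. A \emph{frame} over $U$ consists of a finite set $D$ of atoms disjoint from $U$, a set $V_0\subseteq 2^D$, and a family of subsets of $\Lit(U\cup D)$, called \emph{good}. Given $V\subseteq 2^U$, put $V\sqcup V_0=\{I\cup Y: I\in V,\ Y\in V_0\}$. We write subsets of $\Lit(U\cup D)$ as $\Phi\cup\Psi$, with $\Phi$ over $U$ and $\Psi$ over $D$. Such a set is closed in $V\sqcup V_0$ iff $\Phi$ is closed in $V$ and $\Psi$ is closed in $V_0$.

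We call $\Phi\cup\Psi$ \emph{admissible} for $V$ if it is good and closed in $V\sqcup V_0$. We call it \emph{unrefuted} if, in addition, it is the only good member of $\tr(\Phi\cup\Psi,V\sqcup V_0)$. Traces on closed sets are closed, so every minimal admissible set is unrefuted.

\begin{lemma}\label{frames}
The selections defined by tops of height at most one are exactly those obtained from frames as follows:
\begin{align*}
\text{under K15,}\quad&\sigma(V)=\{V[\Phi]:\Phi\cup\Psi\text{ is unrefuted for some }\Psi\};\\
\text{under S16,}\quad&\sigma(V)=\{V[\Phi]:\Phi\cup\Psi\text{ is minimal admissible for some }\Psi\}.
\end{align*}
\end{lemma}

\begin{proof}
Write the top as $P\cup Q$, with $P$ at level~0 and $Q$ at level~1. Let $D$ be the set of local atoms of level~0, and $V_0=\AS(P)$. Call $\Theta$ good if $Q$ has an answer set after $\K l$ is replaced by $\top$ for $l\in\Theta$ and by $\bot$ otherwise.

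Apply the proof of Lemma~\ref{tostates} to $Q$, seen as a top over $U\cup D$ with bottom $B\cup P$. Here $L=\emptyset$. Under K15, a literal that is not guessed and a literal that is guessed but false both give $\K l$ the value $\bot$, also under negation. Hence $A(\Phi,\Theta,\emptyset)$ does not depend on $\Phi$, and it is nonempty iff $\Theta$ is good. By (a)--(c), the valid states are the unrefuted sets. Every admissible set contains a minimal admissible set, which is unrefuted. So the minimal valid states are the minimal admissible sets.

Conversely, given a frame, take an objective program $P$ over $D$ and fresh atoms with $\AS(P)|_D=V_0$. Let $Q$ have the constraint
\[
\bot\ar\{\K l: l\in\Theta\},\ \{\no\K l: l\in\Lit(U\cup D)\setminus\Theta\}
\]
for each $\Theta$ that is not good. The same argument applies to $P\cup Q$.
\end{proof}

\begin{proposition}\label{ksone}
A selection is defined under K15 by a top of height at most one iff it satisfies locality, contraction and inertia.
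\end{proposition}

\begin{proof}
\emph{Only if part.} By Lemma~\ref{tostates} and Proposition~\ref{axioms}, only inertia needs proof. Let $W=V[\Phi]$, with $\Phi\cup\Psi$ unrefuted for $V$, and suppose that $W\notin\sigma(V\cup\{I\})$. Put $\Theta=\Phi\cap\hat I=\kn(W\cup\{I\})$.

We claim that $\Theta\cup\Xi$ is good for some $\Xi$ closed in $V_0$. If $\Theta=\Phi$, take $\Xi=\Psi$. Otherwise $(V\cup\{I\})[\Phi]=W$, so $\Phi\cup\Psi$ is admissible but not unrefuted for $V\cup\{I\}$. The new good trace is $\Theta\cup(\Psi\cap\hat Y)$ for some $Y\in V_0$, and we take $\Xi=\Psi\cap\hat Y$.

Thus $\Theta\cup\Xi$ is admissible for $W\cup\{I\}$, and it contains a minimal admissible set. The part of this set over $U$ is $\Theta$, because $\Theta$ is the least set closed in $W\cup\{I\}$. Hence $W\cup\{I\}\in\sigma(W\cup\{I\})$.

\emph{If part.} Let $J$ be the set of profiles of selected faces, so that $\sigma=\All_J$ by the proof of Proposition~\ref{axioms}. Put
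\[
\mathcal A=\{\Phi_j: j\in J\},\qquad S_j=\{\Theta\in\mathcal A:\Theta\subseteq\Phi_j,\ \Theta\notin F_j\}.
\]
We first show that, for $\Phi$ closed in $V$,
\begin{equation}\label{spoil}
V[\Phi]\in\sigma(V)\quad\text{iff}\quad\text{some $j\in J$ has $\Phi_j=\Phi$ and }\tr(\Phi,V)\cap S_j=\emptyset.
\end{equation}
From left to right, take the profile of $V[\Phi]$. For the converse, let $W=V[\Phi]$ and $V'=\{I\in V:\Phi\cap\hat I\in F_j\}$. Then $j$ is valid in $V'$, so $W\in\sigma(V')$. Each $I\in V\setminus V'$ has $\kn(W\cup\{I\})=\Phi\cap\hat I\notin\mathcal A$, so $W\cup\{I\}\notin\sigma(W\cup\{I\})$. By inertia, $W$ stays selected as these interpretations are added to $V'$ one at a time. This proves \eqref{spoil}.

We now build a frame. Consider the forest whose nodes are the sequences $\nu=(j_0,\dots,j_r)$ in $J$, with $r\geq0$, such that $\Phi_{j_{s+1}}\in S_{j_s}$ for all $s<r$. The children of a node are its extensions by one entry. The forest is finite, since the members of $S_j$ are proper subsets of $\Phi_j$. Put $\Phi_\nu=\Phi_{j_r}$ and $S_\nu=S_{j_r}$. Then $S_\nu=\{\Phi_\mu:\mu\text{ is a child of }\nu\}$. Let $\Sub(\nu)$ consist of $\nu$ and its descendants.

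Take two fresh atoms $m_\nu,m'_\nu$ for each node. Let $M$ be the set of all $m_\nu$, let $M'$ be the set of all $m'_\nu$, and put
\[
D=M\cup M',\qquad\Psi_\nu=\{m_\rho,m'_\rho:\rho\in\Sub(\nu)\}.
\]
The good sets are the sets $\Phi_\nu\cup\Psi_\nu$. The set $V_0$ consists of $\Psi_\nu\cup M$ and $\Psi_\nu\cup M'$ for every node $\nu$, and of
\[
Y_{\kappa,\mu}=\Psi_\mu\cup\{m_\rho:\rho\notin\Sub(\kappa)\}
\]
for every node $\kappa$ and child $\mu$ of $\kappa$. Each $\Psi_\nu$ is closed in $V_0$, as it equals $\kn(\{\Psi_\nu\cup M,\Psi_\nu\cup M'\})$.

We claim that $\Psi_\rho\in\tr(\Psi_\nu,V_0)$ iff $\rho$ is $\nu$ or a child of $\nu$. These traces do occur, since $\Psi_\nu$ is closed and $\Psi_\nu\cap Y_{\nu,\mu}=\Psi_\mu$. Conversely, let $\Psi_\nu\cap Y=\Psi_\rho$ with $Y\in V_0$; then $\rho\in\Sub(\nu)$. If $Y$ contains $m_\nu$ or $m'_\nu$, then also $\nu\in\Sub(\rho)$, so $\rho=\nu$. Otherwise $Y=Y_{\kappa,\mu}$ with $\nu\in\Sub(\kappa)\setminus\Sub(\mu)$, and $\Psi_\rho=\Psi_\nu\cap\Psi_\mu$. This intersection is empty unless $\nu=\kappa$, in which case $\rho=\mu$. The claim follows.

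Therefore $\Phi_\nu\cup\Psi_\nu$ is unrefuted iff $\Phi_\nu$ is closed in $V$ and $\tr(\Phi_\nu,V)\cap S_\nu=\emptyset$. Every $j\in J$ is the last entry of a node. By \eqref{spoil} and Lemma~\ref{frames}, the frame gives $\sigma$.
\end{proof}

\begin{proposition}\label{sone}
A selection is defined under S16 by a top of height at most one iff it is a finite union of maximal-subset selections.
\end{proposition}

\begin{proof}
\emph{Only if part.} Take the frame of the top. For each $\Psi$ closed in $V_0$, let
\[
\mathcal A_\Psi=\{\Phi:\Phi\cup\Xi\text{ is good for some $\Xi\subseteq\Psi$ closed in }V_0\}.
\]
If $\Phi\cup\Psi$ is minimal admissible for $V$, then $\Phi$ is minimal among the members of $\mathcal A_\Psi$ closed in $V$. Conversely, let $\Phi$ be such a minimal member, with witness $\Xi$. A minimal admissible subset $\Phi'\cup\Xi'$ of $\Phi\cup\Xi$ has $\Phi'\in\mathcal A_\Psi$, so $\Phi'=\Phi$. Hence $\sigma=\bigcup_\Psi\Max_{\mathcal A_\Psi}$.

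\emph{If part.} Given $\mathcal A_1,\dots,\mathcal A_r$, let $D=\{c_1,\dots,c_r\}$, $Y_k=\{c_k\}$ and $V_0=\{Y_1,\dots,Y_r\}$. Let the good sets be the sets $\Phi\cup\hat Y_k$ with $\Phi\in\mathcal A_k$. The sets $\hat Y_k$ are closed in $V_0$ and pairwise incomparable, so the frame gives $\bigcup_k\Max_{\mathcal A_k}$.
\end{proof}

\section{Main Result}\label{main}

We can now answer the question posed in the introduction. Height zero is trivial: an objective top defines either $\sigma(V)=\{V\}$ or $\sigma(V)=\emptyset$, for all $V$.

\begin{theorem}[Definable selections]\label{mainthm}
For every finite interface $U$, the selections over $U$ defined by tops are exactly the following.
\begin{center}
\begin{tabular}{l|l|l}
 & height at most $1$ & height at most $h$, for any $h\geq2$,\\
 & & or no restriction on the top\\\hline
G11 & locality and contraction & locality and contraction\\
K15 & locality, contraction and inertia & locality and contraction\\
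S16 & finite unions of selections $\Max_{\mathcal A}$ & locality and weak contraction
\end{tabular}
\end{center}
If $|U|\geq1$, then height one is strictly weaker than height two under K15 and S16, and height zero is strictly weaker than height one under G11. If $|U|\geq2$, then unrestricted tops define strictly more selections under S16 than under G11 and K15.
\end{theorem}

\begin{proof}
For unrestricted tops, combine Lemmas~\ref{tostates} and~\ref{totops} with Proposition~\ref{axioms}. Simulation preserves the selection defined by a top. So Theorem~\ref{strat} gives the rest of the last column, and the entry for G11 at height one. The other two entries are Propositions~\ref{ksone} and~\ref{sone}.

Let $p\in U$. Put $\sigma(V)=\{V\}$ if $p$ is known in $V$, and $\sigma(V)=\emptyset$ otherwise. This selection satisfies contraction. It satisfies locality, since a face with profile $(\Phi,F)$ is selected iff $p\in\Phi$ and $F=\{\Phi\}$. We have $\sigma(\{\{p\}\})\neq\emptyset$ and $\sigma(\{\{p\},\emptyset\})=\emptyset$, so $\sigma$ is not definable at height zero. Nor is it definable at height one under K15 or S16. Indeed, by Lemma~\ref{frames}, such a top selects something iff an admissible set exists, and admissible sets stay admissible when $V$ grows.

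Contraction implies weak contraction, so S16 defines every selection that G11 and K15 define. For strictness, let $p,q\in U$ be distinct and put $R=U\setminus\{q\}$. Take two states $i\prec j$, with
\[
\Phi_i=R,\quad F_i=\{R\},\qquad\Phi_j=U,\quad F_j=2^U.
\]
Both are valid in $V'=\{U,R\}$, so $\Min_J(V')=\{V'\}$. Only $j$ is valid in $V=V'\cup\{\emptyset\}$, because $R\neq\emptyset$. So $\Min_J(V)=\{\{U\}\}$, and $\Min_J$ violates contraction.
\end{proof}

Taking the interface and the bottom empty, we obtain a result on whole programs.

\begin{corollary}[Stratified programs]\label{complexity}
Every ELP can be translated in linear time into an epistemically stratified program with the same world views up to auxiliary atoms. The height is at most one under G11, and at most two under K15 and S16. World view existence is complete for the following classes.
\begin{center}
\begin{tabular}{l|ccc}
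 & height $0$ & height at most $1$ & height at most $h$, for any $h\geq2$\\\hline
G11 & $\Sigma^p_2$ & $\Sigma^p_3$ & $\Sigma^p_3$\\
K15, S16 & $\Sigma^p_2$ & $\Sigma^p_2$ & $\Sigma^p_3$
\end{tabular}
\end{center}
Hence no polynomial-time translation that preserves world view existence achieves smaller heights, unless $\Sigma^p_2=\Sigma^p_3$.
\end{corollary}

\begin{proof}
The first claim is Theorem~\ref{strat}. Height zero is answer set existence, which is $\Sigma^p_2$-complete \citep{EG95}. Membership in $\Sigma^p_3$ holds for all programs, since a guess can be verified with a $\Sigma^p_2$ oracle.

For unrestricted programs, the existence of an S16 world view, or equivalently of a K15 world view, is $\Sigma^p_3$-hard (\citealp{S16}; see also \citealp[Sect.~2]{FMW19}). This transfers to G11. Add the rules $e_l\ar\K l$, with $e_l$ fresh, and replace $\no\K l$ by $\no e_l$. By the fact on definitions, each G11 reduct of the new program has the answer sets of the corresponding K15 reduct of the old one, up to the atoms $e_l$. Theorem~\ref{strat} now gives all the $\Sigma^p_3$ entries.

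A program $P\cup Q$ of height at most one has a K15 or S16 world view iff an admissible set exists, by Lemma~\ref{frames}. This means that $\kn(W)$ is good for some nonempty $W\subseteq\AS(P)$. As in \citet[Lemma~19]{FMW19}, we may take $W$ of polynomial size: keep one member, and one counterexample for each literal not known in $W$. We guess such a $W$, together with an answer set witnessing that $\kn(W)$ is good, and verify all these answer sets with an NP oracle. So the problem is in $\Sigma^p_2$.
\end{proof}

Finally, knowledge minimization matters for size even on selections that all three semantics define.

\begin{theorem}[Succinctness]\label{succinct}
For $n\geq1$, let $\sigma_n$ be the selection over $U_n=\{u,v,x_1,\bar x_1,\dots,x_n,\bar x_n\}$ defined under S16 by the constraints
\[
\bot\ar\K u,\no\K v.\qquad\bot\ar\K v,\no\K u.\qquad
\bot\ar\no\K x_i,\no\K\bar x_i.\quad(1\leq i\leq n)
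\]
Then $\sigma_n$ is definable under G11 and under K15. However, every top that defines it under either of these semantics, stratified or not, applies $\mathbf K$ to at least $2^n$ distinct local literals.
\end{theorem}

\begin{proof}
By Lemma~\ref{frames} with $D=\emptyset$, we have $\sigma_n=\Max_{\mathcal A}$. Here $\mathcal A$ consists of the sets that contain both or neither of $u,v$, and at least one of $x_i,\bar x_i$ for each $i$. So $\sigma_n$ satisfies contraction. By Theorem~\ref{mainthm} it also satisfies locality, and it is therefore definable under G11 and K15.

Let $C$ be the family of the $2^n$ sets made of exactly one of $x_i,\bar x_i$ for each $i$. For each function $f:C\to\{u,v\}$, put
\[
V_f=\{U_n\}\cup\{\alpha\cup\{f(\alpha)\}:\alpha\in C\},
\]
and let $W=\{U_n\}$. If one other member of $V_f$ is added to $W$, exactly one of $u,v$ remains known. If two or more are added, then for some $i$ neither $x_i$ nor $\bar x_i$ remains known. Hence $W\in\sigma_n(V_f)$. If $f(\alpha)\neq f'(\alpha)$, then $V_f\cup V_{f'}$ includes $W'=\{U_n,\alpha\cup\{u\},\alpha\cup\{v\}\}$, and $\kn(W')=\alpha\in\mathcal A$. Hence $W\notin\sigma_n(V_f\cup V_{f'})$.

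We conclude by a fooling-set argument. Let $T$ define $\sigma_n$ under G11 or K15. By Lemma~\ref{tostates}, for each $f$ some state $(U_n,\Psi_f)$ with $\Psi_f\subseteq L$ is valid in $V_f$. A state that is valid in two sets is valid in their union. So $\Psi_f=\Psi_{f'}$ implies $W\in\sigma_n(V_f\cup V_{f'})$, and hence $f=f'$. It follows that $2^{|L|}\geq2^{2^n}$.
\end{proof}

\section{Conclusions}\label{concl}

We have determined which selections a fixed top can make on objective bottoms, under G11, K15 and S16 and at every height. The characterizations refer only to the intended behavior of the top. One can therefore tell whether a specification can be programmed, and with how many layers, before writing any rule.

The results also bear on the discussion about the Epistemic Splitting Property. Where that property holds, stratification guarantees at most one world view. Under the three semantics studied here, stratified programs have, up to auxiliary atoms, all the expressive power and the worst-case complexity of unrestricted ones. The ability of a top to select answer sets thus subsumes epistemic recursion. Under K15 and S16, world view existence stays within the complexity of ASP up to height one, and no further unless $\Sigma^p_2=\Sigma^p_3$.

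The tops built in Lemma~\ref{totops} can be very large, and we have not characterized the selections that have tops of polynomial size. This question remains open, as does the extension to non-ground programs and to other semantics that lack the splitting property.

\end{document}
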